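\documentclass[11pt,twoside]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[bookmarksnumbered, plainpages]{hyperref}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nz}{\operatorname{nz}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\begin{center}
{\Large\textbf{\textsc{Subtraction-Free Preconditioners of Almost Linear Cost for All M-Matrices}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
{\bf Abstract}
\end{center}

The theory of preconditioned AOR methods deals with nonnegative matrices $P$ for which $PA$ is again an M-matrix. We ask how good such a preconditioner can be for a given cost of application. Let $A$ be any nonsingular M-matrix with $m$ nonzero entries, and let $\log(1/\varepsilon)=m^{o(1)}$. We prove that there is a multi-level block preconditioner $P$ such that $I-PA$ is nonnegative and has weighted maximum norm at most $\varepsilon$, and such that $Pb$ can be computed by $m^{1+o(1)}$ additions and multiplications by nonnegative constants. Nothing is assumed about symmetry or the graph of $A$, and the cost does not depend on the condition number. If $A$ is row diagonally dominant with unit diagonal and $\log\|A^{-1}\|_\infty=m^{o(1)}$, then a randomized set-up phase finds such a $P$ in $m^{1+o(1)}$ exact arithmetic operations. The set-up phase uses subtractions, but the application of $P$ does not.

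\bigskip
\noindent\textit{AMS Subject Classification:} 65F08, 65F10, 65F50, 15B48, 68Q25.\\
\noindent\textit{Keywords}: Linear system of equations, M-matrix, Nonnegative preconditioner, Weak regular splitting, AOR iterative method, Subtraction-free computation.

\pagestyle{myheadings}
\markboth{\rightline{\scriptsize Subtraction-free preconditioners for M-matrices}}
         {\leftline{\scriptsize Subtraction-free preconditioners for M-matrices}}

\bigskip

\section{Introduction}

Let $A\in\mathbb{R}^{n\times n}$ be a nonsingular M-matrix with $m$ nonzero entries, and suppose that the system
\begin{equation}\label{sys}
Ax=b
\end{equation}
is to be solved. After a row scaling we have $A=I-L-U$, with $L$ and $U$ nonnegative and strictly lower and upper triangular. The accelerated overrelaxation (AOR) method \cite{Hadji} has the iteration matrix
\[
\mathcal{L}_{\gamma,\omega}=(I-\gamma L)^{-1}[(1-\omega)I+(\omega-\gamma)L+\omega U].
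\]
For $0\le\gamma\le\omega\le1$, $\omega\ne0$, a step of this method only adds numbers and multiplies them by nonnegative constants. This is the source of its comparison theorems, of its monotone convergence and of its freedom from cancellation. The price is that it can be arbitrarily slow when $A$ is ill conditioned.

A long line of work tries to gain speed without losing this sign structure. One replaces \eqref{sys} by $PAx=Pb$, where
\begin{equation}\label{class}
P\ge0\qquad\text{and}\qquad PA\ \text{ is an M-matrix}.
\end{equation}
Early examples are due to Milaszewicz \cite{Mila} and to Gunawardena, Jain and Snyder \cite{GJS}; see \cite{Noutsos,Song} for many others. Wang and Song \cite{Wang} treated the family
\begin{equation}\label{alpha}
p_{ii}=1,\qquad p_{ij}=-\alpha_{ij}a_{ij}\quad(i\neq j),\qquad 0\le\alpha_{ij}\le1 .
\end{equation}
Salkuyeh, Hasani and Beik \cite{SHB} asked for its best member. They stated a comparison theorem in favour of $I+L+U$ under an additional inequality, and they proposed the multi-level block preconditioners of Dou and Yin \cite{Dou} as the next object of study. With enough levels one can approach $A^{-1}$ itself, so that the comparison is meaningful only if the work is counted. We are thus led to the following question. \emph{How many operations are needed to apply a preconditioner satisfying \eqref{class}, without subtraction, if $PA$ is to be close to the identity?}

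Two answers are classical. Repeated relaxation has a cost which grows with the condition number. Gaussian elimination can be carried out without subtraction \cite{AXY,FGK,GTH}, but its factors have $\Omega(n^2)$ nonzeros, in every ordering, for sparse graphs without small separators \cite{LRT}. Incomplete factorizations \cite{MV} and Schwarz methods \cite{FS} also preserve the signs, but their general theory gives convergence and not a rate.

If the signs are given up, much more is known. Nearly linear time solvers exist for symmetric diagonally dominant matrices \cite{ST,PS,KS}. Almost linear and then nearly linear time solvers were found for directed Laplacians \cite{C17,C18}, and these extend to M-matrices \cite{AJSS}. Entrywise accurate solutions of symmetric diagonally dominant M-matrix systems can be found in almost linear time \cite{FGY}. Some of these methods do produce nonnegative approximate inverses \cite{PS,KS,C18}. However, the bounds on their size grow polynomially in $1/\varepsilon$, the product $PA$ is not asserted to be an M-matrix, and high accuracy is reached by correcting with residuals $b-Ax$. To our knowledge, no subquadratic answer to the above question has been available for all sparse M-matrices.

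In this paper we show that the answer is almost linear. Throughout, $m\ge3$, logarithms are natural, $c$ is a sufficiently large absolute constant, and
\begin{equation}\label{Phi}
\Phi(m,\lambda)=m\exp\Big(c\sqrt{\log m\,\log\lambda}+c\log\lambda\Big),\qquad\lambda\ge2 .
\end{equation}
Thus $\Phi(m,\lambda)=m^{1+o(1)}$ whenever $\lambda=m^{o(1)}$. We prove three results.
\begin{itemize}
\item Every M-matrix has a preconditioner satisfying \eqref{class} such that $I-PA\ge0$ has weighted maximum norm at most $\varepsilon$, and the subtraction-free cost of $P$ is at most $\Phi(m,2+\log(m/\varepsilon))$. This bound does not involve the values of the entries of $A$ (Theorem 2.1).
\item If $A$ is row diagonally dominant with unit diagonal and $\|A^{-1}\|_\infty\le\kappa$, then such a preconditioner can be found by a randomized algorithm. Its cost and the number of exact arithmetic operations in the set-up are at most $\Phi(m,\lambda)$, where $\lambda=2+\log(m\kappa/\varepsilon)$ (Theorem 2.2).
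\item For the same matrices, a subtraction-free cost of $m\lambda^{c\log\log m}$ is possible if the sign condition on $I-PA$ is dropped (Theorem 2.3).
\end{itemize}
The matrix $P$ is in general dense. It is not of the form \eqref{alpha}, and it is applied recursively, never stored entrywise. The running time in Theorem 2.2 is larger than that in \cite{C18}. The gain lies in the sign structure and, in Theorem 2.1, in the independence of the condition number.

The proof uses no sparsification. Its main step shows that a small number of relaxation steps, with suitably chosen small blocks, makes the iteration matrix extremely close to a matrix of low rank. A nonnegative coarse correction then removes this part. Several ingredients have a history. The relaxation step is a damped restricted additive Schwarz step \cite{CS,FS}. Grouping unknowns by relaxed test vectors is a heuristic of algebraic multigrid \cite{LB}. The rows of a product of stochastic matrices are made to contract by averaging in the cut-matching game \cite{KRV}. For symmetric matrices, the alternative between small non-expanding sets and low rank appears in \cite{ABS}, and the compression of high powers appears in \cite{CM}. We use Carath\'eodory's theorem as it is used for positive cubature \cite{LL}.

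We now fix the notation. Inequalities between matrices are entrywise, $u\gg0$ means that all entries of $u$ are positive, and $\one$ is the vector of ones. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the maximum norm and the matrix norm which it induces. The number of nonzeros of $X$ is $\nz(X)$. For an index set $J$ with complement $J^c$, the principal submatrix is $X_J$, and $X_{J,J^c}$ has rows in $J$ and columns in $J^c$. Standard facts on M-matrices are taken from \cite{Berman}.

\bigskip

\noindent\textbf{Definition 1.1.} An \textit{M-matrix} is a nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse. A splitting $A=M-N$ is \textit{weak regular} if $M^{-1}\ge0$ and $M^{-1}N\ge0$.

\bigskip

\noindent\textbf{Definition 1.2.} An M-matrix $A$ is \textit{normalized} if it has unit diagonal and $A\one\ge0$. We then write $A=I-B$, so that $B\ge0$ and $\|B\|\le1$.

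\bigskip

Every principal submatrix of a normalized matrix is normalized, and
\begin{equation}\label{sub}
B_{J,J^c}\one\le A_J\one,\qquad \|A_J^{-1}\|\le\|A^{-1}\| .
\end{equation}

\medskip

\noindent\textbf{Definition 1.3.} A \textit{subtraction-free program} is a finite list of assignments $z\leftarrow\alpha z'+\beta z''$. Here $\alpha,\beta\ge0$ are constants, and each of $z',z''$ is zero, an input, or the result of an earlier assignment. For $X\ge0$, $\cost(X)$ is the least length of a program which, on input $b$, produces all entries of $Xb$.

\bigskip

Clearly $\cost(X)\le\nz(X)$ and $\cost(XX')\le\cost(X)+\cost(X')$.

\bigskip

\noindent\textbf{Definition 1.4.} Let $A$ be normalized. A matrix $P$ is a \textit{$\delta$-inverse} of $A$ if
\[
P\ge0,\qquad PA\one\le\one,\qquad\|I-PA\|\le\delta .
\]
It is \textit{regular} if $I-PA\ge0$. Note that regularity implies the middle condition.

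\bigskip

\noindent\textbf{Lemma 1.1.} (Johnson--Lindenstrauss lemma, in the form of \cite{Ach}.) \textit{Let $f_1,\dots,f_n\in\mathbb{R}^n$ be row vectors, and let $\Omega$ be an $n\times p$ matrix with independent entries, uniform on $\{\pm p^{-1/2}\}$. With probability at least $1-n^2e^{-p/24}$,}
\[
\tfrac12|f_i-f_j|\le|f_i\Omega-f_j\Omega|\le2|f_i-f_j|\qquad\textit{for all }i,j .
\]

\medskip

\noindent\textbf{Lemma 1.2.} (Carath\'eodory.) \textit{For $M\in\mathbb{R}^{p\times n}$ there is a vector $s\ge0$ with at most $p$ nonzero entries such that $Ms=M\one$. It can be found in $O(np^3)$ operations.}

\bigskip

Indeed, start from $s=\one$. While $s$ has more than $p$ nonzero entries, take a null vector of $M$ supported on $p+1$ of them, and move along it until an entry vanishes.

Section 2 contains the construction and the three theorems. Section 3 derives the consequences for the AOR method and for floating point computation, and Section 4 lists some open questions.

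\section{Main results}

Let $A$ be normalized. By a \textit{sweep} we mean a map $x\mapsto Yx+Wb$ with $Y,W\ge0$ and $\|Y\|\le1$. We denote it by $(Y,W)$. Its cost is that of the $n\times2n$ matrix $[\,Y\ \ W\,]$, and its \textit{defect} is the matrix $I-Y-WA$. The defect vanishes for a consistent stationary method. If $(Y,W)$ is followed by a sweep $(K,Z)$, we obtain the sweep $(KY,KW+Z)$, whose defect is
\begin{equation}\label{comp}
I-KY-(KW+Z)A=(I-K-ZA)+K(I-Y-WA).
\end{equation}
Hence costs and norms of defects are subadditive under composition, and nonnegativity of defects is preserved.

The blocks of our sweeps come from the following lemma. The shifting device in its proof is a familiar one, see \cite{Chan}.

\bigskip

\noindent\textbf{Lemma 2.1.} \textit{Let $\ell\ge2$ be an integer with $n^2e^{-(\ell-1)/24}<1$, let $f_1,\dots,f_n\in\mathbb{R}^n$ and let $R>0$. There are $\ell$ partitions of $\{1,\dots,n\}$, and for each $i$ a cell $J(i)\ni i$ of one of them, such that}

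(a) \textit{$|f_i-f_j|\le R/2$ whenever $i$ and $j$ lie in a common cell;}

(b) \textit{$|f_i-f_j|\ge R/(16\ell^{3/2})$ whenever $j\notin J(i)$.}

\bigskip

\noindent\textbf{Proof.} Take $\Omega$ satisfying the conclusion of Lemma 1.1 with $p=\ell-1$, and put $a=R/(4\sqrt\ell)$. For $\nu=0,\dots,\ell-1$, shift the grid of half-open cubes of side $a$ in $\mathbb{R}^{\ell-1}$ by $(\nu a/\ell)\one$, and partition the indices according to the cube which contains $f_i\Omega$. A cube has diameter at most $R/4$, which gives (a).

In each coordinate direction, the hyperplanes of all the grids together are spaced $a/\ell$ apart. So each coordinate of $f_i\Omega$ is at distance less than $a/(2\ell)$ from the hyperplanes of at most one grid. There are $\ell$ grids and $\ell-1$ coordinates. Hence in some grid $f_i\Omega$ is at distance at least $a/(2\ell)$ from the boundary of its cube. Let $J(i)$ be the corresponding cell. For $j\notin J(i)$ we get $|f_i-f_j|\ge a/(4\ell)$, which is (b). \quad $\Box$

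\bigskip

The next lemma is the heart of the paper. The blocks are chosen from the rows of the current iteration matrix, and not from the graph of $A$. In particular they need not be connected.

\bigskip

\noindent\textbf{Lemma 2.2.} \textit{Let $A$ be normalized of order $n$, and let $g>1$, $\delta>0$, $C\ge0$. Assume that}
\begin{equation}\label{hyp}
\begin{array}{c}
\textit{every principal submatrix $A_J$ with $\nz(A_J)\le\nz(A)/g$}\\
\textit{has a $\delta$-inverse $P_J$ with $\cost(P_J)\le C\nz(A_J)$.}
\end{array}
\end{equation}
\textit{Let $\ell$ be as in Lemma 2.1 and let $k\ge1$ be an integer. Then there are a sweep $(Y,W)$ of cost at most $k\ell(C+2)\nz(A)$ and a matrix $X$ of rank at most $k\ell g$ such that}
\[
|y_{ij}-x_{ij}|\le\exp\Big(-\frac{k}{2048\,\ell^3}\Big)\qquad\textit{for all }i,j .
\]
\textit{The defect of the sweep has norm at most $k\delta$. It is nonnegative if all the $P_J$ are regular.}

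\bigskip

\noindent\textbf{Proof.} Put $\theta=\exp(-1/(2048\ell^3))$, so that $\theta\ge1/2$. Let $w(J)$ be the number of nonzeros of $A$ in the rows belonging to $J$. Call $J$ \textit{heavy} if $w(J)>\nz(A)/g$, and \textit{light} otherwise. A partition has fewer than $g$ heavy cells, and \eqref{hyp} applies to every light set.

We construct sweeps $(Y_t,W_t)$ and subspaces $\mathcal V_t$ of row vectors, for $t=0,\dots,k$, such that
\begin{equation}\label{inv}
\dim\mathcal V_t\le t\ell g,\qquad\text{and each row of $Y_t$ is within Euclidean distance $\theta^t$ of $\mathcal V_t$}.
\end{equation}
We start with $(Y_0,W_0)=(I,0)$ and $\mathcal V_0=\{0\}$. Suppose that \eqref{inv} holds for $t$. Let $f_i$ be the orthogonal projection of the $i$th row of $Y_t$ on $\mathcal V_t^\perp$, and put $R=\theta^t$. Then $|f_i|\le R$ for all $i$. We apply Lemma 2.1 to these vectors.

\medskip
\textit{The relaxation step.} Define $x'=Kx+Zb$ by
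\begin{equation}\label{step}
x_i'=\left\{
\begin{array}{ll}
\frac12x_i+\frac12\big[P_J\,(b_J+B_{J,J^c}\,x_{J^c})\big]_i, & \text{if $J=J(i)$ is light},\\[1mm]
x_i, & \text{if $J(i)$ is heavy}.
\end{array}\right.
\end{equation}
Clearly $K,Z\ge0$. If $J=J(i)$ is light, let $h_{ij}\ge0$, $j\notin J$, be the entries in row $i$ of $P_JB_{J,J^c}$. By \eqref{sub},
\begin{equation}\label{subst}
\sum_{j\notin J}h_{ij}\le[P_JA_J\one]_i\le1 .
\end{equation}
Therefore $\|K\|\le1$, and $(K,Z)$ is a sweep.

To find its defect, substitute $b=Ax$ in \eqref{step}. Then $b_J+B_{J,J^c}x_{J^c}=A_Jx_J$. So the $i$th entry of $(I-K-ZA)x$ is $\frac12[(I-P_JA_J)x_J]_i$ in the first case and zero in the second. Thus the defect has norm at most $\delta$, and it is nonnegative if the $P_J$ are regular.

For each light cell $J$, the vector in square brackets in \eqref{step} is computed once, with at most $(C+1)w(J)$ assignments. The numbers $w(J)$ add up to $\nz(A)$ in each partition, and the averaging takes at most $n$ assignments. So $(K,Z)$ costs at most $\ell(C+2)\nz(A)$.

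\medskip
\textit{The contraction.} Put $Y_{t+1}=KY_t$ and $W_{t+1}=KW_t+Z$. From each heavy cell choose one index $j$, and let $\mathcal V_{t+1}$ be spanned by $\mathcal V_t$ and the chosen vectors $f_j$. The dimension grows by at most $\ell g$.

If $J(i)$ is heavy, row $i$ does not change. By Lemma 2.1(a), its distance from $\mathcal V_{t+1}$ is at most $R/2\le\theta R$.

If $J=J(i)$ is light, the projection of row $i$ of $Y_{t+1}$ on $\mathcal V_t^\perp$ is
\begin{equation}\label{convex}
\frac12f_i+\frac12\sum_{j\notin J}h_{ij}f_j
=\sum_{j\notin J}h_{ij}\,\frac{f_i+f_j}{2}+\Big(1-\sum_{j\notin J}h_{ij}\Big)\frac{f_i}{2}.
\end{equation}
By \eqref{subst}, the right-hand side is a convex combination. We have $|f_i/2|\le\theta R$. For $j\notin J$, the parallelogram law and Lemma 2.1(b) give
\[
\Big|\frac{f_i+f_j}{2}\Big|^2=\frac{|f_i|^2+|f_j|^2}{2}-\frac{|f_i-f_j|^2}{4}
\le R^2\Big(1-\frac1{1024\,\ell^3}\Big)\le\theta^2R^2 .
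\]
Hence the vector \eqref{convex} has length at most $\theta R$. Since $\mathcal V_t\subseteq\mathcal V_{t+1}$, this proves \eqref{inv} for $t+1$.

Finally, take $(Y,W)=(Y_k,W_k)$, and let the rows of $X$ be the orthogonal projections of the rows of $Y$ on $\mathcal V_k$. The assertions follow from \eqref{comp} and \eqref{inv}. \quad $\Box$

\bigskip

The factors of $X$ have entries of both signs, so we cannot use them directly. Running the sweep twice repairs this.

\bigskip

\noindent\textbf{Lemma 2.3.} \textit{Let $Y\ge0$ be of order $n$ with $\|Y\|\le1$. Suppose that $|y_{ij}-x_{ij}|\le\sigma$ for all $i,j$, where $X$ has rank at most $r$ and $0<6n\sigma<1$. Put $\tau=(6n\sigma)^{1/3}$.}

(a) \textit{There is a diagonal matrix $S\ge0$ with $q\le r^2+1$ nonzero entries such that every entry of $YSY-Y^2$ has modulus at most $\tau^3$.}

(b) \textit{There are nonnegative matrices $G\in\mathbb{R}^{n\times q}$ and $H\in\mathbb{R}^{q\times n}$ such that $GH\le Y^2$ and $\|Y^2-GH\|\le4n^2\tau$.}

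\bigskip

\noindent\textbf{Proof.} (a) Write $X=\Gamma Q^T$, where $\Gamma$ and $Q$ have at most $r$ columns. For $S=\operatorname{diag}(s)$, the pair $(Q^TS\Gamma,\sum_zs_z)$ depends linearly on $s$ and has at most $r^2+1$ components. By Lemma 1.2 there is an $s\ge0$ with at most $r^2+1$ nonzero entries such that $Q^TS\Gamma=Q^T\Gamma$ and $\sum_zs_z=n$. Then $X(S-I)X=0$, and therefore
\[
(YSY-Y^2)_{ij}=\sum_z(s_z-1)(y_{iz}y_{zj}-x_{iz}x_{zj}).
\]
Since $0\le y_{ij}\le1$, the last factor has modulus at most $3\sigma$. Also $\sum_z|s_z-1|\le2n$. This gives the bound $6n\sigma=\tau^3$.

(b) Let $G_0$ consist of the columns of $YS$, and $H_0$ of the rows of $Y$, with indices in the support of $s$. Then $G_0H_0=YSY$. Replace all entries smaller than $\tau$ by zero, and call the results $G_1$ and $H_1$. A term $(y_{iz}s_z)y_{zj}$ which is lost in this way is at most $\tau+s_z\tau$. Hence every entry of $G_0H_0-G_1H_1$ lies in $[0,2n\tau]$.

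A nonzero entry $v$ of $G_1H_1$ is at least $\tau^2$. By (a), the corresponding entry of $Y^2$ is at least $v-\tau^3\ge(1-\tau)v$. So $G=(1-\tau)G_1$ and $H=H_1$ satisfy $GH\le Y^2$. Moreover
\[
Y^2-GH=\tau Y^2+(1-\tau)(Y^2-G_1H_1),
\]
and the row sums of this nonnegative matrix are at most $\tau+n(\tau^3+2n\tau)\le4n^2\tau$. \quad $\Box$

\bigskip

We combine the last two lemmas with a fixed choice of parameters. From now on $\Lambda_0$ is a sufficiently large absolute integer constant. No attempt is made to optimize the exponents.

\bigskip

\noindent\textbf{Lemma 2.4.} \textit{Let $\Lambda\ge\Lambda_0$ be an integer and $g>1$. Let $A$ be normalized of order $n\le e^\Lambda$, and assume \eqref{hyp} with $\delta\ge e^{-3\Lambda^2}$. Then there is a sweep $(Y,W)$ of cost at most $\Lambda^{11}(C+2)\nz(A)$ such that $\hat W=W+YW$ satisfies}
\begin{equation}\label{level}
I-\hat WA=GH+\Delta,\qquad\|\Delta\|\le3\Lambda^9\delta,
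\end{equation}
\textit{where $G\in\mathbb{R}^{n\times q}$ and $H\in\mathbb{R}^{q\times n}$ are nonnegative and $q\le\min(n,\Lambda^{22}g^2+1)$. Either of the following can be arranged:}

(a) \textit{$G$ consists of columns of $YS$ for a diagonal $S\ge0$, and $H$ consists of rows of $Y$;}

(b) \textit{$\Delta\ge0$, provided that all the $P_J$ are regular.}

\bigskip

\noindent\textbf{Proof.} Apply Lemma 2.2 with $\ell=\Lambda^2$ and $k=\Lambda^9$, and then Lemma 2.3 with $r=\Lambda^{11}g$ and $\sigma=\exp(-\Lambda^3/2048)$. For large $\Lambda_0$ their hypotheses hold, and $n\tau^3\le4n^2\tau\le e^{-3\Lambda^2}\le\delta$. The sweep $(Y,W)$ followed by itself is $(Y^2,\hat W)$, and its defect has norm at most $2\Lambda^9\delta$. We have
\[
\Delta=(I-Y^2-\hat WA)+(Y^2-GH).
\]
For (a) take $GH=YSY$ from Lemma 2.3(a), and for (b) take $G,H$ from Lemma 2.3(b). In both cases $\|Y^2-GH\|\le\delta$. In case (b) both terms of $\Delta$ are nonnegative. \quad $\Box$

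\bigskip

\noindent\textbf{Theorem 2.1.} \textit{Let $A$ be an M-matrix with $m$ nonzero entries, let $u\gg0$ satisfy $Au\ge0$ (for instance $u=A^{-1}\one$), and let $0<\varepsilon<1$. Then there is a matrix $P\ge0$ such that}
\[
I-PA\ge0,\qquad(I-PA)u\le\varepsilon u,\qquad\cost(P)\le\Phi\big(m,\,2+\log(m/\varepsilon)\big).
\]

\medskip

\noindent\textbf{Proof.} Let $D$ be the diagonal part of $A$ and $D_u=\operatorname{diag}(u)$. The matrix $\bar A=D_u^{-1}D^{-1}AD_u$ is normalized. If $\bar P$ is a regular $\varepsilon$-inverse of $\bar A$, then $P=D_u\bar PD_u^{-1}D^{-1}$ satisfies $I-PA=D_u(I-\bar P\bar A)D_u^{-1}$ and $\cost(P)\le\cost(\bar P)+2n$. So we may assume that $A$ is normalized and $u=\one$. Put
\begin{equation}\label{param}
\Lambda=\Lambda_0+\lceil\log(m/\varepsilon)\rceil,\quad
d=\Big\lceil\sqrt{\log m/\log\Lambda}\,\Big\rceil,\quad
g=m^{1/d},\quad
\varepsilon_j=\varepsilon e^{-2\Lambda j}.
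\end{equation}
Since $d\le\Lambda$, we have $\varepsilon_j\ge e^{-3\Lambda^2}$ for $0\le j\le d$. Define
\begin{equation}\label{rec}
C_d=0,\qquad C_j=2\Lambda^{11}C_{j+1}+3\Lambda^{22}g^2\quad(0\le j<d).
\end{equation}
We claim that every normalized matrix $A'$ with $\nz(A')\le m/g^j$ has a regular $\varepsilon_j$-inverse of cost at most $C_j\nz(A')$.

For $j=d$ the only such matrix is $A'=(1)$, and the claim is trivial. Suppose that it holds for $j+1$, and let $A'$ have order $n'$ and $\nz(A')\le m/g^j$. Then Lemma 2.4(b) applies to $A'$ with $\delta=\varepsilon_{j+1}$ and $C=C_{j+1}$. Set
\begin{equation}\label{P1}
P'=\hat W+G\,\big(HA'^{-1}\big).
\end{equation}
This matrix is nonnegative. By \eqref{level},
\[
I-P'A'=\Delta\ge0,\qquad\|\Delta\|\le3\Lambda^9\varepsilon_{j+1}\le\varepsilon_j .
\]
To compute $\hat Wb$, we run the sweep twice from $x=0$. The nonnegative matrices $HA'^{-1}$ and $G$ have $qn'$ entries each, and these entries are constants of the program. Hence
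\[
\cost(P')\le2\Lambda^{11}(C_{j+1}+2)\nz(A')+(2q+1)n'\le C_j\nz(A'),
\]
and the claim follows.

From \eqref{rec} we get $C_0\le3\Lambda^{22}g^2(2\Lambda^{11})^d$. By \eqref{param},
\begin{equation}\label{logs}
\log g\le\sqrt{\log m\,\log\Lambda},\qquad d\log\Lambda\le\sqrt{\log m\,\log\Lambda}+\log\Lambda .
\end{equation}
As $\log\Lambda=O(\log(2+\log(m/\varepsilon)))$, the case $j=0$ of the claim proves the theorem. \quad $\Box$

\bigskip

The constants in \eqref{P1} involve $A'^{-1}$. For a fast set-up we need a coarse correction which avoids it. This is the only place where the condition number enters.

\bigskip

\noindent\textbf{Lemma 2.5.} \textit{Let $A=I-B$ be normalized with $\|A^{-1}\|\le\kappa$. Suppose that $\hat W,G,H\ge0$ and $I-\hat WA=GH+\Delta$, where $\|\Delta\|\le1/(2\kappa)$. Then $I-BGH$ and $I-HBG$ have nonnegative inverses. The matrix}
\begin{equation}\label{P2}
P=\big[I+BG(I-HBG)^{-1}H\big](I+B\hat W)
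\end{equation}
\textit{is nonnegative, and $\|I-PA\|\le2\kappa\|\Delta\|$. If $\Delta\ge0$, then $I-PA\ge0$.}

\bigskip

\noindent\textbf{Proof.} Put $E=BGH\ge0$. We have
\begin{equation}\label{jac}
(I+B\hat W)A=I-B+B(I-GH-\Delta)=I-E-B\Delta .
\end{equation}
Apply this to $v=A^{-1}\one$, for which $0\le v\le\kappa\one$. We obtain
\[
v-Ev=(I+B\hat W)\one+B\Delta v\ge\tfrac12\one .
\]
Multiplying by $E^i$ and summing over $i$ gives $\sum_{i\ge0}E^i\one\le2v$. Thus $\rho(HBG)=\rho(E)<1$, both inverses are nonnegative, and $\|(I-E)^{-1}\|\le2\kappa$. The matrix in square brackets in \eqref{P2} equals $(I-E)^{-1}$. So \eqref{jac} gives $I-PA=(I-E)^{-1}B\Delta$, and the assertions follow. \quad $\Box$

\bigskip

In the next theorem, an operation is an exact arithmetic operation, a square root, a comparison, an integer part or the drawing of a random bit.

\bigskip

\noindent\textbf{Theorem 2.2.} \textit{There is a randomized algorithm which takes a normalized matrix $A$ with $m$ nonzero entries, a bound $\kappa\ge\|A^{-1}\|$ and a number $0<\varepsilon<1$, and with probability at least $1-1/m$ returns a subtraction-free program for a regular $\varepsilon$-inverse of $A$. The length of the program and the number of operations of the algorithm are at most $\Phi(m,2+\log(m\kappa/\varepsilon))$.}

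\bigskip

\noindent\textbf{Proof.} Use \eqref{param} and \eqref{rec} with $\Lambda=\Lambda_0+\lceil\log(m\kappa/\varepsilon)\rceil$. We carry out the induction of Theorem 2.1 as a recursion, with \eqref{P2} in place of \eqref{P1}. A recursive call is made for each light cell which occurs in the proof of Lemma 2.2, and a fresh matrix $\Omega$ is drawn at each use of Lemma 2.1.

\medskip
\textit{Correctness.} Assume first that every $\Omega$ satisfies the conclusion of Lemma 1.1. Each matrix $A'=I-B'$ in the recursion is a principal submatrix of $A$, so $\|A'^{-1}\|\le\kappa\le e^\Lambda$ by \eqref{sub}. At depth $j$, Lemma 2.4(b) gives $\Delta\ge0$ and
\[
2\kappa\|\Delta\|\le6\kappa\Lambda^9\varepsilon_{j+1}\le\varepsilon_j<1 .
\]
So Lemma 2.5 yields a regular $\varepsilon_j$-inverse. We store $B'G(I-HB'G)^{-1}$ and $H$ entrywise. Compared with \eqref{P1}, the program needs at most $\nz(A')$ further assignments, and its length is still at most $C_j\nz(A')$.

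The matrices at depth $j$ have at most $\Lambda^{11j}m$ nonzeros in total. By \eqref{logs}, Lemma 2.1 is therefore used $e^{O(\Lambda)}$ times. Conditionally on the past, each use fails with probability at most $\exp(2\Lambda-(\Lambda^2-1)/24)$. The total probability of failure is at most $e^{-\Lambda}\le1/m$.

\medskip
\textit{Operation count.} Consider one matrix $A'$, of order $n'$, and leave aside its recursive calls. Put $r=\Lambda^{11}g$. The matrices $Y_t$ are never formed. We keep their programs, and a matrix $Q_t$ whose columns form an orthonormal basis of $\mathcal V_t$. A product of $Y_t$ with a vector takes $O(r(C_0+2)\nz(A'))$ operations. The same holds for $Y_t^T$, by running the program backwards. The following work is needed.
\begin{itemize}
\item In step $t$ of Lemma 2.2, the vectors $f_i\Omega$ are the rows of $Y_t(I-Q_tQ_t^T)\Omega$. They require $\ell-1$ products with $Y_t$. The cells are found by rounding and sorting these rows.
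\item Each heavy cell requires one row of $Y_t$, that is, one product with $Y_t^T$, and one Gram--Schmidt step.
\item In Lemma 2.3 we take $Q=Q_k$ and $\Gamma=YQ_k$, which requires at most $r$ products. Lemma 1.2 gives $S$ in $O(n'r^6)$ operations. Then $G_0$ and $H_0$ require $2q$ products.
\item The matrix $B'G(I-HB'G)^{-1}$ is computed in $O(q\nz(A')+n'q^2)$ operations.
\end{itemize}
Altogether there are $O(r^2)$ products and $O(r^6\nz(A'))$ other operations. Summing over the recursion, we find $O(r^6(C_0+2)\Lambda^{11d}m)$ operations. By \eqref{logs}, this is within the stated bound. \quad $\Box$

\bigskip

In the last two theorems $g$ must be small, because $G$ and $H$ are stored entrywise. If regularity is not required, these factors can be applied through the sweep itself, and far fewer levels are needed.

\bigskip

\noindent\textbf{Theorem 2.3.} \textit{Let $A$ be normalized with $m$ nonzero entries, let $\kappa\ge\|A^{-1}\|$ and let $0<\varepsilon<1$. Then there is a matrix $P\ge0$ such that}
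\[
\|I-PA\|\le\varepsilon,\qquad\cost(P)\le m\,\big(2+\log(m\kappa/\varepsilon)\big)^{c\log\log m}.
\]

\medskip

\noindent\textbf{Proof.} Take $\Lambda$ and $\varepsilon_j$ as in the proof of Theorem 2.2. Put $m_j=m^{(3/4)^j}$, and let $d$ be the first index with $m_d<2$. Then $d=O(\log\log m)$ and $d\le\Lambda$. Define $C_d=0$ and $C_j=4\Lambda^{11}C_{j+1}+5\Lambda^{44}$. We claim that every normalized $A'$ with $\nz(A')\le m_j$ has an $\varepsilon_j$-inverse of cost at most $C_j\nz(A')$.

This is trivial for $A'=(1)$, and hence for $j=d$. Otherwise, assume the claim for $j+1$ and apply Lemma 2.4(a) with $g=\nz(A')^{1/4}$, $\delta=\varepsilon_{j+1}$ and $C=C_{j+1}$. Lemma 2.5 gives $P'\ge0$ with
\[
\|I-P'A'\|\le\eta:=6\kappa\Lambda^9\varepsilon_{j+1}\le\varepsilon_j/2 .
\]
Then $P'/(1+\eta)$ is an $\varepsilon_j$-inverse. In \eqref{P2}, the factor $\hat W$ takes two sweeps, and each of $H$ and $G$ takes one sweep with $b=0$. The nonnegative matrix $(I-HB'G)^{-1}$ is stored entrywise, and has $q^2\le4\Lambda^{44}\nz(A')$ entries. The remaining work is $O(\nz(A'))$. This proves the claim, and $C_0\le5\Lambda^{44}(4\Lambda^{11})^d$ gives the theorem. \quad $\Box$

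\section{Consequences and examples}

The results above are asymptotic, and their constants are far too large for numerical experiments to be informative. In this section we record what they imply for the methods of Section 1. We write $\|x\|_u=\max_i|x_i|/u_i$.

\bigskip

\noindent\textbf{Corollary 3.1.} \textit{Let $A$, $u$, $\varepsilon$ and $P$ be as in Theorem 2.1.}

(a) \textit{$P$ satisfies \eqref{class}, is nonsingular and has a positive diagonal. The splitting $A=P^{-1}-(P^{-1}-A)$ is weak regular.}

(b) \textit{The iteration $x^{(k+1)}=x^{(k)}+P(b-Ax^{(k)})$ reduces $\|x^{(k)}-x\|_u$ by a factor $\varepsilon$ or better in each step. It increases monotonically if $Ax^{(0)}\le b$, and it decreases monotonically if $Ax^{(0)}\ge b$.}

(c) \textit{For $0\le\gamma\le\omega\le1$, $\omega\neq0$, the AOR iteration matrix of $PA$ satisfies}
\[
1-\omega\le\rho(\tilde{\mathcal L}_{\gamma,\omega})\le1-\omega+\omega\varepsilon .
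\]

\medskip

\noindent\textbf{Proof.} Put $T=I-PA$. Since $T\ge0$ and $Tu\le\varepsilon u$, the matrix $PA$ is an M-matrix, and $p_{ii}a_{ii}\ge(PA)_{ii}>0$. This gives (a). Part (b) follows from $x^{(k+1)}-x=T(x^{(k)}-x)$ and $x^{(k+1)}-x^{(k)}=T^kP(b-Ax^{(0)})$.

For (c), split $PA=\tilde D-\tilde L-\tilde U$ into its diagonal and strictly triangular parts. We have $(\tilde D-\gamma\tilde L)^{-1}\ge\tilde D^{-1}\ge I$. Hence
\[
\tilde{\mathcal L}_{\gamma,\omega}=(\tilde D-\gamma\tilde L)^{-1}[(1-\omega)\tilde D+(\omega-\gamma)\tilde L+\omega\tilde U]\ge(1-\omega)I,
\]
and $\tilde{\mathcal L}_{\gamma,\omega}u=u-\omega(\tilde D-\gamma\tilde L)^{-1}PAu\le u-\omega(1-\varepsilon)u$. \quad $\Box$

\bigskip

A row scaling gives $P$ a unit diagonal, as in \cite{SHB,Wang}, and does not alter $\tilde{\mathcal L}_{\gamma,\omega}$. The lower bound in (c) holds, by the same proof, for every preconditioner satisfying \eqref{class}. So $P$ is optimal in that class up to $\omega\varepsilon$. Our cost bound covers the iteration in (b). It does not cover an AOR step, which needs individual entries of $PA$.

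Since $\varepsilon$ enters the cost only through its logarithm, one can also omit the outer iteration and accept $Pb$ as the solution. No subtraction then occurs.

\bigskip

\noindent\textbf{Corollary 3.2.} (a) \textit{Let $P$ be as in Theorem 2.1, with a program of length $N$. Let $b\ge0$ be a floating point vector and $x=A^{-1}b$. Round the constants of the program, and run it, in floating point arithmetic with unit roundoff $\mu\le\varepsilon/(6N)$. If no underflow or overflow occurs, the output $\hat x$ satisfies $\|\hat x-x\|_u\le2\varepsilon\|x\|_u$. Thus a mantissa of $O(\log(m/\varepsilon))$ bits suffices, whatever the condition number.}

(b) \textit{Let $A$ be normalized, and let $p$ be the least nonzero ratio $(A^{-1})_{ij}/(A^{-1})_{jj}$. Then there is a $P$ with $(1-\varepsilon)A^{-1}\le P\le A^{-1}$ and $\cost(P)\le\Phi(m,2+\log(m/(\varepsilon p)))$.}

\bigskip

\noindent\textbf{Proof.} (a) All the numbers which occur are nonnegative, and each term of an assignment suffers at most three roundings. By induction,
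\[
(1-\mu)^{3N}Pb\le\hat x\le(1+\mu)^{3N}Pb .
\]
So $\hat x$ differs from $Pb$ entrywise by at most $\varepsilon Pb$. It remains to note that $0\le x-Pb=(I-PA)x\le\varepsilon\|x\|_u\,u$.

(b) Let $v$ be the $j$th column of $A^{-1}$, and let $J$ consist of all indices except $j$. By \eqref{sub}, $A_Jv_J=B_{J,J^c}v_j\le v_jA_J\one$. Hence $\|v\|=v_j$, and in particular $p\le1$. Take a regular $(\varepsilon p)$-inverse $P$ from Theorem 2.1. The $j$th column of $A^{-1}-P$ is $(I-PA)v$, and its entries lie in $[0,\varepsilon pv_j]$. If $v_i>0$, then $\varepsilon pv_j\le\varepsilon v_i$. If $v_i=0$, then $0\le P\le A^{-1}$ forces $p_{ij}=0$. \quad $\Box$

\bigskip

\noindent\textbf{Example 1.} The experiments in \cite{SHB} concern convection-diffusion equations on a square. Consider instead
\[
-\nabla\cdot(a\nabla y)+\mathbf v\cdot\nabla y=f\quad\text{in}\quad(0,1)^3
\]
with Dirichlet conditions and the seven-point upwind scheme. For every $a>0$ and every wind $\mathbf v$, division by the diagonal gives a normalized matrix with $m\le7n$. The factors of Gaussian elimination have $\Omega(n^{4/3})$ nonzeros. With $\varepsilon=n^{-10}$, Theorem 2.1 gives a subtraction-free solver of cost $n^{1+o(1)}$, uniformly in the contrast of $a$ and in $\mathbf v$.

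\bigskip

\noindent\textbf{Example 2.} Let $A=I-B$ describe the transient states of a Markov chain on an expander graph of bounded degree. The transition probabilities are arbitrary positive numbers, subject to $B\one=(1-\nu)\one$ with $0<\nu<1/2$. Every preconditioner \eqref{alpha} satisfies $I-PA\ge0$ and $PA\one\le2\nu\one$, so that $\rho(I-PA)\ge1-2\nu$. Gaussian elimination produces $\Omega(n^2)$ nonzeros. Theorem 2.1 gives a preconditioner satisfying \eqref{class} with $\|I-PA\|\le n^{-10}$ and cost $n^{1+o(1)}$, however small $\nu$ is.

\section{Conclusion and future work}

We have shown that the sign conditions of the theory of preconditioned AOR methods are compatible with almost optimal complexity. For every M-matrix, a multi-level block preconditioner keeps the M-matrix property, brings $PA$ within any inverse polynomial distance of the identity in a weighted maximum norm, and is applied with $m^{1+o(1)}$ subtraction-free operations.

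Three questions remain open. The first is whether the factor $m^{o(1)}$ can be replaced by a fixed power of $\log(m/\varepsilon)$. The second is whether the set-up time, like the cost in Theorem 2.1, can be made almost linear independently of the condition number. The third is whether the entrywise approximation in Corollary 3.2(b) is possible at almost linear cost without any dependence on $p$. It would also be of interest to test the choice of blocks in Lemma 2.2, with moderate parameters, as a practical method.

\end{document}
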